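\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\US}{\textsf{UniformSample}}
\newcommand{\PEEL}{\textsf{PAC-Peel}}
\newcommand{\SWAP}{\textsf{Exact-Swap}}

\title{Pure Exploration Under Matroid Constraints by Peeling Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of finding, from samples, a maximum-weight basis of a rank-$k$ matroid whose $n$ elements are stochastic arms. Chen, Gupta and Li (COLT 2016) showed that $O(n\eps^{-2}\ln(k/\delta))$ samples suffice to find an $\eps$-optimal basis, and deduced a nearly optimal gap-dependent bound for exact identification. Their proof uses a doubly recursive algorithm built on the Karger--Klein--Tarjan sampling lemma.

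We give short proofs of both theorems. The PAC algorithm repeatedly keeps the first few disjoint empirically best bases, and is correct by the pigeonhole principle. The exact algorithm has one rule: an arm stays undecided if it takes part in an exchange that is too close to call. The only tools are Hoeffding's and Markov's inequalities and textbook facts about matroids. The same method removes the additive term from their bound for average-$\eps$-optimal bases.
\end{abstract}

\section{Introduction}

In a pure exploration problem, a learner samples unknown reward distributions, called \emph{arms}, until it can name a good set of them with confidence. The classical targets are the best arm~\cite{EMM06,KKS13} and the best $k$ arms~\cite{KS10,KTAS12}. Chen et al.~\cite{CLKLC14} allowed general combinatorial constraints, and Chen, Gupta and Li~\cite{CGL16} obtained sharper bounds for matroids, which cover top-$k$ sets, quotas on groups of arms, and spanning trees.

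\begin{defi}[\textsc{Best-Basis}]
An instance consists of a known matroid $\M$ of rank $k\ge1$ on a set $S$ of $n$ arms. Sampling an arm $e$ returns an independent draw from an unknown distribution on $[0,1]$ with mean $\mu_e$. The means are distinct. We write $\mu(A)=\sum_{e\in A}\mu_e$, and $\OPT=\OPT(\M)$ for the unique basis maximizing $\mu$.
\end{defi}

There are two main theorems in~\cite{CGL16}, one for exact identification and one for the PAC setting, and the first depends on the second. We prove both from scratch. Throughout, $\eps\in(0,1]$ and $\delta\in(0,1/2]$, and $\ln\ln x$ stands for $\ln\ln\max(x,3)$.

\subsection{Identifying the Exact Optimal Basis}

The cost of finding $\OPT$ is governed by how much is lost by misclassifying each arm.

\begin{defi}[Gap~\cite{CLKLC14,CGL16}]
With $\sd$ denoting symmetric difference, the gap of an arm $e$ is
\[
\Delta_e=\Delta_e^{\M}=\min\{\mu(\OPT)-\mu(B) : B\text{ is a basis and } e\in B\sd\OPT\}.
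\]
\end{defi}

An arm that lies in every basis or in no basis has infinite gap and can be classified without sampling. As in~\cite{CGL16}, we assume that the input to the exact problem has no such arms.

\begin{theo}[Exact identification; {\cite[Theorem 1.4]{CGL16}}]\label{thm:exact}
There is an algorithm that, with probability at least $1-\delta$, returns $\OPT$ after
\[
O\Big(\sum_{e\in S}\Delta_e^{-2}\big(\ln\delta^{-1}+\ln k+\ln\ln\Delta_e^{-1}\big)\Big)
\]
samples.
\end{theo}

\subsection{The PAC Setting}

\begin{defi}[$\eps$-optimality~\cite{CGL16}]
A basis $I$ is \emph{$\eps$-optimal} if it has maximum weight once the weight of each of its elements is raised by $\eps$.
\end{defi}

\begin{theo}[PAC setting; {\cite[Theorem 1.7]{CGL16}}]\label{thm:pac}
There is an algorithm that always takes $O(n\eps^{-2}(\ln k+\ln\delta^{-1}))$ samples and returns a basis, which is $\eps$-optimal with probability at least $1-\delta$.
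\end{theo}

This rate is optimal in the worst case, already for uniform matroids~\cite{KTAS12}. In both theorems, the difficulty is to pay $\ln k$ where a union bound over the arms would pay $\ln n$.

\subsubsection{Average-$\eps$-optimality}

A basis $I$ is \emph{average-$\eps$-optimal} if $\mu(I)\ge\mu(\OPT)-k\eps$. For this weaker goal, our PAC algorithm needs fewer samples per round.

\begin{theo}\label{thm:avg}
An average-$\eps$-optimal basis can be found, with probability at least $1-\delta$, using $O(n\eps^{-2}(1+k^{-1}\ln\delta^{-1}))$ samples.
\end{theo}

Zhou, Chen and Li~\cite{ZCL14} established this rate for uniform matroids. For general matroids, the bound in~\cite[Theorem 1.9]{CGL16} has the additional term $\eps^{-2}(k+\ln\delta^{-1})(\ln k\ln\ln k+\ln\delta^{-1}\ln\ln\delta^{-1})$.

\subsubsection{Prior and Our Techniques}

Median elimination~\cite{EMM06} and its top-$k$ version~\cite{KS10} repeatedly discard the empirically worse half of the arms. They avoid the factor $\ln n$ by asking only that the optimal arms, and \emph{most} of the others, be estimated well. In a matroid an arm of low weight may be indispensable, so a threshold rule does not work. Chen, Gupta and Li therefore adapt the spanning tree algorithm of Karger, Klein and Tarjan~\cite{KKT95}: they recurse on a random subset, prune with the resulting solution, and recurse again. Their analysis needs the sampling lemma of~\cite{KKT95}, binomial and negative binomial tail bounds, and a separate algorithm for small instances. We know of no other proof of their two theorems.

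We show that median elimination does extend to matroids. The right analogue of the better half is obtained by removing an empirically best basis, then a best basis of what remains, and so on, and keeping these \emph{layers}. Every layer spans every discarded arm using arms that look at least as good. If there are more layers than badly estimated arms, then some layer is estimated well throughout, and that layer can replace the discarded optimal arms.

For exact identification we keep the outer scheme of~\cite{KKS13,CGL16}: call the PAC algorithm at geometrically finer accuracies, resample, and settle some arms. The algorithm of~\cite{CGL16} interleaves selection rounds and elimination rounds, each kind with its own rule, confidence level and counter, and the analysis follows each dyadic class of gaps separately. We use one kind of round with a symmetric rule, and the analysis is a single recurrence for the number of undecided arms. Three elementary observations have counterparts in~\cite[Lemmas 3.1, 3.4 and 4.4]{CGL16}: $\eps$-optimality is a spanning condition, errors in that condition add, and gaps do not shrink when arms are settled correctly. We prove them again below.

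\subsection{Other Related Work}

The layer construction is not new. For graphs it gives the sparse connectivity certificates of Nagamochi and Ibaraki~\cite{NI92}, and a weighted form is used to find the most vital edges of a minimum spanning tree~\cite{Lia01}. Karger~\cite{Kar98} used greedy packing to sparsify matroids. Dughmi, Kalayci and Patel~\cite{DKP22} peel maximum-weight bases exactly as we do, in a model where the weights are known and elements are available at random. The argument that one of many disjoint layers escapes a few failures is also used for fault-tolerant bases; see~\cite{KNS26} and its references. What we add is to treat the badly estimated arms as the failures, inside the scheme of~\cite{EMM06,KS10}. For pure exploration under constraints other than matroids, see~\cite{CLKLC14,CGLQW17}.

\section{Preliminaries}

\subsection{Useful Facts about Matroids}

We use standard terminology~\cite{Oxl11}, writing $\M|T$ for restriction and $\M/T$ for contraction. A set $A$ \emph{spans} $e$ if $\rank(A+e)=\rank(A)$; this includes the case $e\in A$. If $A$ spans every element of $B$ and $B$ spans $e$, then $A$ spans $e$. Each element of a circuit is spanned by the others.

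A \emph{swap} of a basis $I$ is a pair $(a,b)$, with $a\in I$ and $b\notin I$, such that $I-a+b$ is a basis. For $b\notin I$, the unique circuit in $I+b$ is
\[
C(I,b)=\{b\}\cup\{a : (a,b)\text{ is a swap of }I\},
\]
and a subset of $I$ spans $b$ if and only if it contains $C(I,b)-b$.

\begin{defi}[Cover]
Given weights $w:S\to\mathbb{R}$ and $\eta\ge0$, a set $A$ \emph{$\eta$-covers} a set $B$ if every $e\in B$ is spanned by $\{a\in A: w_a\ge w_e-\eta\}$. The weights are $\mu$ unless stated otherwise.
\end{defi}

\begin{lemma}\label{lm:chain}
If $A$ $\eta$-covers $B$ and $B$ $\eta'$-covers $D$, then $A$ $(\eta+\eta')$-covers $D$.
\end{lemma}
\begin{proof}
Each $e\in D$ is spanned by elements of $B$ of weight at least $w_e-\eta'$. Each of those is spanned by elements of $A$ of weight at least $w_e-\eta'-\eta$.
\end{proof}

The next two lemmas are the symmetric exchange property and the usual optimality test for bases. Their short proofs are included in Appendix~\ref{app:proofs}.

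\begin{lemma}[\cite{Bru69}]\label{lm:exchange}
Let $I,J$ be bases and $e\in I\sd J$. There are $a\in I\setminus J$ and $b\in J\setminus I$, one of which is $e$, such that $I-a+b$ and $J-b+a$ are bases.
\end{lemma}

\begin{lemma}\label{lm:char}
For any weights $w$, any $\eta\ge0$ and any basis $I$, the following are equivalent:
\emph{(i)} $I$ is $\eta$-optimal;
\emph{(ii)} $w_b\le w_a+\eta$ for every swap $(a,b)$ of $I$;
\emph{(iii)} $I$ $\eta$-covers $S$.
\end{lemma}

In particular, a maximum-weight basis of $\M|T$ $0$-covers $T$.

\subsection{Uniform Sampling}

The procedure $\US(T,k,\eps,\delta)$ draws $\lceil\frac12\eps^{-2}\ln(36k/\delta)\rceil$ fresh samples from each arm of a nonempty set $T$, and returns the empirical means $\hmu$. We call an arm $e$ \emph{accurate} if $|\hmu_e-\mu_e|\le\eps$.

\begin{lemma}\label{lm:sample}
Let $F\subseteq T$ be a set of at most $2k$ arms, fixed before the call. With probability at least $1-\delta$, every arm of $F$ is accurate and fewer than $|T|/(16k)$ arms of $T$ are inaccurate.
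\end{lemma}
\begin{proof}
By Hoeffding's inequality (Proposition~\ref{prop:hoeffding}), each arm is inaccurate with probability at most $\delta/(18k)$. The first assertion fails with probability at most $2\delta/18$ by a union bound. The second fails with probability at most $16\delta/18$ by Markov's inequality.
\end{proof}

\section{An Optimal PAC Algorithm}\label{sec:pac}

In this section we prove Theorem~\ref{thm:pac}.

\subsection{Peeling Bases}

Each round of Algorithm~\ref{alg:peel} keeps $m$ disjoint layers $B_1,\dots,B_m$. Ties are broken arbitrarily, and layers after the first may have fewer than $k$ elements.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{$\PEEL(\M,\eps,\delta)$}\label{alg:peel}
\KwData{A matroid $\M$ of rank $k$ on the arms $S$, error $\eps$, confidence level $\delta$.}
\KwResult{A basis of $\M$.}
$S_1\gets S$, \ $r\gets1$\;
\While{$|S_r|>k$}{
  $\eps_r\gets\eps/2^{r+1}$, \ $\delta_r\gets\delta/2^r$, \ $m\gets\lceil |S_r|/(16k)\rceil$\;
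  $\hmu\gets\US(S_r,k,\eps_r,\delta_r)$\;
  \For{$j=1,\dots,m$}{
    $B_j\gets$ a $\hmu$-maximum basis of $\M|(S_r\setminus(B_1\cup\dots\cup B_{j-1}))$\;
  }
  $S_{r+1}\gets B_1\cup\dots\cup B_m$, \ $r\gets r+1$\;
}
\Return{$S_r$}
\end{algorithm}
\medskip

A discarded arm was available when each of the layers was chosen. Hence, by Lemma~\ref{lm:char},
\begin{equation}\label{eq:layer}
\text{every layer $B_j$ $0$-covers $S_r\setminus S_{r+1}$ with respect to $\hmu$.}
\end{equation}

\subsection{Analysis of the Algorithm}

\begin{lemma}\label{lm:size}
Whatever the estimates are, \PEEL{} returns a basis, and $|S_r|\le 8^{1-r}n$ in every round $r$ that it executes.
\end{lemma}
\begin{proof}
The first layer is a basis of $\M|S_r$, so every $S_r$ has rank $k$. If $|S_r|\le16k$, then $m=1$, so $S_{r+1}$ is a basis and the loop ends. Otherwise $|S_{r+1}|\le km\le|S_r|/8$.
\end{proof}

\begin{lemma}\label{lm:peel}
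Conditioned on the earlier rounds, with probability at least $1-\delta_r$ the set $S_{r+1}$ $2\eps_r$-covers $S_r$.
\end{lemma}
\begin{proof}
Let $O_r=\OPT(\M|S_r)$. By Lemma~\ref{lm:sample}, with probability at least $1-\delta_r$ all arms of $O_r$ are accurate and fewer than $m$ arms are inaccurate. The $m$ layers are disjoint, so one of them, say $B$, contains only accurate arms.

Let $e\in O_r\setminus S_{r+1}$. By~\eqref{eq:layer}, $e$ is spanned by the arms $a\in B$ with $\hmu_a\ge\hmu_e$. Since $a$ and $e$ are accurate, these arms satisfy $\mu_a\ge\mu_e-2\eps_r$. An arm of $O_r\cap S_{r+1}$ spans itself. Thus $S_{r+1}$ $2\eps_r$-covers $O_r$. As $O_r$ $0$-covers $S_r$, Lemma~\ref{lm:chain} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
With probability at least $1-\sum_r\delta_r\ge1-\delta$, the conclusion of Lemma~\ref{lm:peel} holds in all rounds. Since $\sum_r2\eps_r\le\eps$, the returned basis then $\eps$-covers $S$ by Lemma~\ref{lm:chain}, and is $\eps$-optimal by Lemma~\ref{lm:char}. By Lemma~\ref{lm:size}, the number of samples is always at most
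\[
\sum_{r\ge1}8^{1-r}n\cdot O\big(4^r\eps^{-2}(r+\ln(k/\delta))\big)=O\big(n\eps^{-2}\ln(k/\delta)\big).\qedhere
\]
\end{proof}

\section{An Algorithm for Exact Identification}\label{sec:exact}

We now prove Theorem~\ref{thm:exact}. Algorithm~\ref{alg:swap} maintains a set $A_r$ of accepted arms and a matroid $\M_r$ on the set $S_r$ of undecided arms. In each round it finds a nearly optimal basis $I_r$ and resamples. An arm stays undecided if it belongs to a swap of $I_r$ that does not clearly lose weight. Any other arm is accepted if it is in $I_r$, and rejected if it is not.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{$\SWAP(\M,\delta)$}\label{alg:swap}
\KwData{A matroid $\M$ of rank $k$ on the arms $S$, confidence level $\delta$.}
\KwResult{A basis of $\M$.}
$\M_1\gets\M$, \ $S_1\gets S$, \ $A_1\gets\emptyset$, \ $r\gets1$\;
\While{$S_r\neq\emptyset$}{
  $\eps_r\gets2^{-r}$, \ $\delta_r\gets\delta/(4r^2)$\;
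  $I_r\gets\PEEL(\M_r,\eps_r,\delta_r)$\;
  $\hmu\gets\US(S_r,k,\eps_r,\delta_r)$\;
  $S_{r+1}\gets$ the union of $\{a,b\}$ over all swaps $(a,b)$ of $I_r$ in $\M_r$ with $\hmu_a\le\hmu_b+2\eps_r$\;
  $U_r\gets I_r\setminus S_{r+1}$, \ $A_{r+1}\gets A_r\cup U_r$, \ $\M_{r+1}\gets(\M_r/U_r)|S_{r+1}$, \ $r\gets r+1$\;
}
\Return{$A_r$}
\end{algorithm}
\medskip

The set $I_r\cap S_{r+1}$ is a basis of $\M_r/U_r$, and it is nonempty whenever $S_{r+1}$ is. So \PEEL{} is only called on matroids of rank between $1$ and $k$. Moreover, the bases of $\M_{r+1}$ are the sets $B\subseteq S_{r+1}$ for which $U_r\cup B$ is a basis of $\M_r$. By induction,
\begin{equation}\label{eq:minor}
\text{a set $B\subseteq S_r$ is a basis of $\M_r$ if and only if $A_r\cup B$ is a basis of $\M$.}
\end{equation}

\subsection{Swaps and Gaps}

We need two deterministic lemmas. They hold in any matroid, and we will apply them to $\M_r$.

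\begin{lemma}\label{lm:wrong}
Let $I$ be a basis and $e\in I\sd\OPT$. Then $e$ belongs to a swap $(a,b)$ of $I$ with $b\in\OPT$ and $\mu_b-\mu_a\ge\Delta_e$. In particular, if $I$ is $\eta$-optimal, then $\Delta_e\le\eta$.
\end{lemma}
\begin{proof}
Take $a,b$ from Lemma~\ref{lm:exchange} with $J=\OPT$. The basis $\OPT-b+a$ disagrees with $\OPT$ on $e$, so $\Delta_e\le\mu_b-\mu_a$. The last claim follows from Lemma~\ref{lm:char}(ii).
\end{proof}

\begin{lemma}\label{lm:close}
Let $(a,b)$ be a swap of an $\eta$-optimal basis $I$, with $\mu_a\le\mu_b+4\eta$. Then $\Delta_a,\Delta_b\le6\eta$.
\end{lemma}
\begin{proof}
Let $J=I-a+b$. By Lemma~\ref{lm:char}(ii), every arm of $C(I,b)$ has mean at least $\mu_b-\eta\ge\mu_a-5\eta$. The set $C(I,b)-a$ lies in $J$ and spans $a$, and $I-a\subseteq J$. Hence $J$ $5\eta$-covers $I$, so $J$ is $6\eta$-optimal by Lemmas~\ref{lm:chain} and~\ref{lm:char}. Each of $a,b$ lies in exactly one of $I$ and $J$, and therefore in $I\sd\OPT$ or in $J\sd\OPT$. Now apply Lemma~\ref{lm:wrong}.
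\end{proof}

\subsection{Analysis of the Algorithm}

Let $O_r=\OPT(\M_r)$. Call round $r$ \emph{good} if $I_r$ is $\eps_r$-optimal in $\M_r$ and, in the subsequent call to \US, all arms of $I_r\cup O_r$ are accurate and fewer than $|S_r|/(16k)$ arms are inaccurate. The set $I_r\cup O_r$ has at most $2k$ elements and is determined before that call. By Theorem~\ref{thm:pac} and Lemma~\ref{lm:sample}, a round is good with probability at least $1-2\delta_r$, conditioned on the earlier rounds. Since $\sum_r2\delta_r<\delta$, the event $\mathcal{E}$ that all executed rounds are good has probability at least $1-\delta$.

\begin{lemma}\label{lm:round}
If round $r$ is good, then
\emph{(1)} $I_r\sd O_r\subseteq S_{r+1}$, and
\emph{(2)} at most $|S_r|/8$ arms $e\in S_{r+1}$ have $\Delta_e^{\M_r}>6\eps_r$.
\end{lemma}
\begin{proof}
(1) By Lemma~\ref{lm:wrong}, each $e\in I_r\sd O_r$ belongs to a swap $(a,b)$ with $a\in I_r$, $b\in O_r$ and $\mu_a\le\mu_b$. Both arms are accurate, so $\hmu_a\le\hmu_b+2\eps_r$ and $e\in S_{r+1}$.

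(2) Consider a swap $(a,b)$ with $\hmu_a\le\hmu_b+2\eps_r$. The arm $a\in I_r$ is accurate. If $b$ is accurate too, then $\mu_a\le\mu_b+4\eps_r$, and both gaps are at most $6\eps_r$ by Lemma~\ref{lm:close}. So every arm of $S_{r+1}$ with a larger gap lies in $C(I_r,b)$ for some inaccurate $b$. There are fewer than $|S_r|/(16k)$ such circuits, and each has at most $k+1\le2k$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Assume that $\mathcal{E}$ holds.

\emph{Correctness.} We claim that $\OPT=A_r\cup O_r$ for every $r$. This is clear for $r=1$. Suppose it holds for $r$. Lemma~\ref{lm:round}(1) gives $O_r\setminus S_{r+1}=U_r$, so $\OPT=A_{r+1}\cup(O_r\cap S_{r+1})$. By~\eqref{eq:minor}, $O_r\cap S_{r+1}$ is then a basis of $\M_{r+1}$, and the heaviest one. This proves the claim. In particular, if the algorithm stops, it returns $\OPT$.

\emph{Sample complexity.} By the claim and~\eqref{eq:minor}, a basis $B$ of $\M_r$ that disagrees with $O_r$ on $e$ yields a basis $A_r\cup B$ of $\M$ that disagrees with $\OPT$ on $e$, with the same loss in weight. Hence $\Delta_e\le\Delta_e^{\M_r}$ for all $e\in S_r$. Let $n_r=|S_r|$ and $h_r=|\{e\in S:\Delta_e\le6\cdot2^{-r}\}|$. Lemma~\ref{lm:round}(2) now gives
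\begin{equation}\label{eq:rec}
n_{r+1}\le h_r+n_r/8 .
\end{equation}
Also $n_1=h_0$: by assumption each arm lies in $I\sd\OPT$ for some basis $I$, so its gap is at most $1$ by Lemma~\ref{lm:wrong}.

By Theorem~\ref{thm:pac}, round $r$ takes $O(c_rn_r)$ samples, where $c_r=4^r\ln(4kr/\delta)$. Note that $4c_r\le c_{r+1}\le6c_r$. If the algorithm executes at least $t$ rounds, then by~\eqref{eq:rec} the sum $W_t=\sum_{r=1}^tc_rn_r$ satisfies
\[
W_t\le\sum_{r\ge1}c_rh_{r-1}+\frac68\,W_t .
\]
An arm $e$ is counted in $h_{r-1}$ exactly when $r\le\log_2(12/\Delta_e)$. Since $c_r$ grows geometrically,
\[
W_t\le4\sum_{e\in S}\ \sum_{1\le r\le\log_2(12/\Delta_e)}c_r
=O\Big(\sum_{e\in S}\Delta_e^{-2}\ln\frac{4k\log_2(12/\Delta_e)}{\delta}\Big).
\]
This is the stated bound. It does not depend on $t$, and each round adds at least $1$ to $W_t$, so the algorithm stops.
\end{proof}

\section{An Algorithm for Average-$\eps$-optimality}

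This section proves Theorem~\ref{thm:avg} and is not needed for the two main theorems. We run \PEEL{} with one change: in round $r$, each arm of $S_r$ is sampled
\[
Q_r=\Big\lceil\tfrac12\eps_r^{-2}\big(\ln2+k^{-1}\ln(2/\delta_r)\big)\Big\rceil
\]
times. The notation is that of Section~\ref{sec:pac}; in particular $O_r=\OPT(\M|S_r)$. In place of a layer without inaccurate arms, we use the layer with the least total error.

\begin{lemma}\label{lm:avg}
Conditioned on the earlier rounds, with probability at least $1-\delta_r$ we have $\mu(O_{r+1})\ge\mu(O_r)-17k\eps_r$.
\end{lemma}
\begin{proof}
For $T\subseteq S_r$ let $\xi(T)=\sum_{e\in T}|\hmu_e-\mu_e|$. This is the maximum of $\sum_{e\in T}\pm(\hmu_e-\mu_e)$ over the $2^{|T|}$ choices of signs. Fix $T$ with $|T|\ge k$, and for each choice of signs apply Hoeffding's inequality to the $Q_r|T|$ samples from $T$. We get
\[
\Pr\big[\xi(T)>\eps_r|T|\big]\le2^{|T|}\exp(-2Q_r|T|\eps_r^2)\le(\delta_r/2)^{|T|/k}\le\delta_r/2 .
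\]
So with probability at least $1-\delta_r$, both $\xi(O_r)\le k\eps_r$ and $\xi(S_r)\le|S_r|\eps_r$. In that case one of the $m$ disjoint layers, say $B$, has $\xi(B)\le|S_r|\eps_r/m\le16k\eps_r$.

Let $K=B\cup(O_r\cap S_{r+1})$, and let $J$ be a $\hmu$-maximum basis of $\M|K$. With respect to $\hmu$, the set $J$ $0$-covers $K$, and $K$ $0$-covers $B\cup O_r$ by~\eqref{eq:layer}. By Lemmas~\ref{lm:chain} and~\ref{lm:char}, $J$ is a $\hmu$-maximum basis of $\M|(B\cup O_r)$. Thus $J$ is a basis of $\M$ with $\hmu(J)\ge\hmu(O_r)$, and
\[
\mu(O_r)-\mu(J)\le\xi(O_r\sd J)\le\xi(O_r)+\xi(B)\le17k\eps_r .
\]
Finally $J\subseteq S_{r+1}$, so $\mu(O_{r+1})\ge\mu(J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
By Lemma~\ref{lm:avg}, with probability at least $1-\delta$ the returned basis has weight at least $\mu(\OPT)-17k\sum_r\eps_r\ge\mu(\OPT)-9k\eps$. By Lemma~\ref{lm:size}, the number of samples is at most
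\[
\sum_{r\ge1}8^{1-r}nQ_r=O\big(n\eps^{-2}(1+k^{-1}\ln\delta^{-1})\big).
\]
Running the algorithm with $\eps/9$ in place of $\eps$ proves the theorem.
\end{proof}

\section{Future Work}

We do not claim that Theorem~\ref{thm:avg} is tight when $k$ is close to $n$, and it would be good to know the exact rate there. One may also ask for which matroids the term $\ln k$ in Theorem~\ref{thm:exact} can be reduced. Finally, peeling relies on the transitivity of spanning. We do not know what should replace it for matchings or matroid intersection.

\appendix

\section{Preliminaries in Probability}

\begin{prop}[Hoeffding~\cite{Hoe63}]\label{prop:hoeffding}
Let $X$ be the average of $q$ independent random variables, each taking values in an interval of length $1$. For $t>0$, each of $\Pr[X-\mathbb{E}X\ge t]$ and $\Pr[X-\mathbb{E}X\le-t]$ is at most $\exp(-2qt^2)$.
\end{prop}

\section{Missing Proofs}\label{app:proofs}

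Both arguments are standard.

\begin{proof}[Proof of Lemma~\ref{lm:exchange}]
By symmetry assume $e\in I\setminus J$, and put $a=e$. The set $C(J,a)-a$ spans $a$, while $I-a$ does not. So some $b\in C(J,a)-a$ is not spanned by $I-a$. Then $b\in J\setminus I$ and $I-a+b$ is a basis. Since $b\in C(J,a)$, the set $J-b+a$ is a basis as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:char}]
Statements (ii) and (iii) both say that, for each $b\notin I$, all elements of $C(I,b)-b$ have weight at least $w_b-\eta$. So they are equivalent.

Let $w'$ be $w$ raised by $\eta$ on $I$. Then (ii) says that no swap increases the $w'$-weight of $I$, so (i) implies (ii). Conversely, assume (ii), and let $J$ be a $w'$-maximum basis with $|J\cap I|$ as large as possible. If $J\ne I$, take $a,b$ from Lemma~\ref{lm:exchange}. Then $w'_a\ge w'_b$ by (ii), so $J-b+a$ is a $w'$-maximum basis that shares more elements with $I$, a contradiction. Hence $J=I$, which is (i).
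\end{proof}

\end{document}
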